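# Asymptotic solution of an optimal multiple stopping problem with a short refraction time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite horizon swing option with $\ell$ rights and refraction time $\delta$ as $\ell\delta\to0$, with $\ell$ bounded or not. The state process is a smooth, time-homogeneous, locally elliptic diffusion in any dimension, started outside the American exercise region. The payoff is Lipschitz, semiconvex, piecewise smooth and nondegenerate. We compute the price up to $o(\ell^2\delta)$ from a single American problem, and we give an explicit exercise rule with the same accuracy. The constants in the price and in the rule do not depend on the model: they come from the monotone follower problem for a Gaussian random walk. The proof uses the fact, established here, that the diffusion never meets a singular point of the American exercise boundary.

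## 1 Introduction

Carmona and Touzi [10] reduced the valuation of a swing option to a chain of ordinary stopping problems. Ben Latifa, Bonnans and Mnif [2] computed this chain by optimal quantization and proved convergence for a fixed number of rights and a fixed refraction time. Their time step has to divide the refraction time, so the computation becomes heavier when the rights are numerous and the refraction time is short. In this work we solve the whole chain to first order when the total refraction time is short.

Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and let
$$dX_t=b(X_t)\,dt+c(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^d .$$
We write $L$ for the generator and $a=cc^\top$. Given a maturity $T$, a rate $r\ge0$ and a payoff $\phi\ge0$, the price is
$$v^{(\ell)}_\delta(x)=\sup E\sum_{k=1}^{\ell}e^{-r\tau_k}\phi(X_{\tau_k})1_{\{\tau_k\le T\}} .$$
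The supremum is over stopping times with values in $[0,\infty]$ such that $\tau_{k-1}\ge\tau_k+\delta$. Thus $\tau_k$ is the time at which a holder with $k$ rights left uses one of them. The associated variational inequalities are
$$\min\Big\{rv^{(k)}-\partial_tv^{(k)}-Lv^{(k)}\,;\ v^{(k)}-\phi-e^{-r\delta}E\,v^{(k-1)}(t+\delta,X^x_{\delta})\Big\}=0,\qquad k=1,\dots,\ell .$$

We make the following assumptions.

**(A1)** The coefficients $b,c$ are Lipschitz. There is a connected open set $\mathcal X$, which $X$ never leaves, on which $b,c$ are $C^\infty$ and $a$ is positive definite.

**(A2)** The payoff $\phi$ is Lipschitz, does not vanish identically on $\mathcal X$, and $\phi+C|x|^2$ is convex for some $C$. The set $U\subset\mathcal X$ where $\phi$ is differentiable is open, and $\phi\in C^\infty(U)$.

**(A3)** The function $H=r\phi-L\phi$, defined on $U$, satisfies $\nabla H\ne0$ wherever $H=0$ and $\phi>0$.

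The function $H$ is the rate at which the holder loses by postponing an exercise. We set $\bar H(x)=\limsup_{U\ni y\to x}H^+(y)$. This function is upper semicontinuous, equals $H^+$ on $U$, and is at most $C(1+|x|^2)$.

The American price and its first optimal time are
$$v(t,x)=\sup_{\tau\le T-t}E\,e^{-r\tau}\phi(X^x_\tau),\qquad \tau^*=\inf\{t\ge0:\ v(t,X_t)=\phi(X_t)\}.$$
We define
$$\mathcal C(x)=E\big[e^{-r\tau^*}H(X_{\tau^*})\,1_{\{\tau^*<T\}}\big].$$

Finally, let $P_u$ denote convolution with the centered normal law of variance $u$ on $\mathbb R$. Starting from $f_0=0$ and $\beta_0=\kappa_0=0$, set
$$g_k(y)=y^2+P_1f_{k-1}(y),\quad \beta_k=\operatorname{argmin}g_k,\quad \kappa_k=\min g_k,\quad f_k(y)=g_k(y\wedge\beta_k). \tag{1.1}$$

**Theorem 1.1.** *Assume (A1)–(A3), and fix $x\in\mathcal X$ with $v(0,x)>\phi(x)$. Let $\ell\delta\to0$, where $\ell\ge2$ may vary arbitrarily.*

*(i) The price satisfies*
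$$v^{(\ell)}_\delta(x)=\ell\,v(0,x)+\delta\Big[\frac{\ell(\ell-1)}2\,\partial_tv(0,x)-\kappa_\ell\,\mathcal C(x)\Big]+o(\ell^2\delta). \tag{1.2}$$

*(ii) The following rule is optimal up to $o(\ell^2\delta)$: with $k$ rights left, exercise at the first permitted time $t$ such that*
$$v\big(t+(k-1)\delta,X_t\big)-\phi(X_t)\le\beta_k^2\,\delta\,\bar H(X_t). \tag{1.3}$$

We have $\beta_1=0$, $\beta_2\approx0.276$ and $\kappa_2\approx0.391$, and $\kappa_\ell/\ell^2$ tends to a limit close to $0.204$. The remainder in (1.2) is therefore $o(\kappa_\ell\delta)$. Rule (1.3) compares the time value of an American option with the cost of waiting for one refraction period. It requires no knowledge of the shape of the exercise boundary. The theorem gives no rate for the remainder, and it does not cover degenerate diffusions or payoffs with concave kinks.

Perpetual problems in dimension one are solved in [10] and by Carmona and Dayanik [9]. For a finite horizon, De Angelis and Kitapbayev [12] describe a swing put, under a different convention at maturity, by recursive integral equations. Ano [1] studies the exercise boundaries of the put and their Bermudan approximation. We are not aware of an earlier expansion of the form (1.2), even for the put with two rights. The idea of a universal layer of width $\sqrt\delta$ near an exercise boundary goes back to Chernoff [11], for a single right restricted to a time grid; see also Dupuis and Wang [13]. The layer found here is a discrete version of the monotone follower of Beneš, Shepp and Witsenhausen [4].

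Section 2 treats the recursion (1.1) and a model problem for Brownian motion. In Section 3 we study the American exercise boundary of a multi-dimensional diffusion. Theorem 1.1 is proved in Section 4. In Section 5 we specialize to the Black–Scholes model and compare with contracts exercised at a bounded rate.

## 2 The monotone follower and a Brownian model problem

### 2.1 The constants

**Lemma 2.1.** *For $k\ge1$:*

*(a) $f_k$ is convex, nonincreasing and $C^1$, with $f_k''\le2k$;*

*(b) $0\le\beta_{k-1}\le\beta_k\le\sqrt k$;*

*(c) $k(y^-)^2\le f_k(y)\le f_{k-1}(y)+(y^-)^2+k-1$;*

*(d) $0\le g_k(y)-f_k(y)\le\big((y^+)^2-\beta_k^2\big)^+$.*

**Proof.** By induction $2\le g_k''\le2k$. This gives (a), and also $f_k(y)=\min_{z\le y}g_k(z)$.

The functions $m_k=-f_k'/2$ satisfy $m_k=(P_1m_{k-1}-y)^+$. They increase with $k$, and hence so does $\beta_k$, starting from $\beta_1=0$. As in [18], their recursion is that of a stopping problem:
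$$m_k(y)=\sup_{\nu\le k}E\sum_{0\le i<\nu}(-y-S_i),$$
where $S$ is a standard Gaussian random walk from $0$. By optional sampling,
$$\Big|E\sum_{i<\nu}S_i\Big|=|E\,\nu S_\nu|\le(E\nu^2\,E\nu)^{1/2}\le\sqrt k\,E\nu .$$
Thus $m_k(\sqrt k)=0$, which proves (b).

The lower bound in (c) follows by induction from Jensen's inequality. The upper bound is an equality for $k=1$. If it holds for $k-1$, then $g_k\le g_{k-1}+(y^-)^2+k-1$, and we evaluate this at $y\wedge\beta_{k-1}$. Finally (d) follows from $g_k'(y)\le2y$. □

Since $f_{k-1}\ge\kappa_{k-1}$, letting $y\to\infty$ in (c) gives
$$0\le\kappa_k-\kappa_{k-1}\le k-1 . \tag{2.1}$$
Let $\Phi$ be the standard normal distribution function. A direct computation gives $\beta_2=\Phi'(\beta_2)-\beta_2\Phi(-\beta_2)$ and $\kappa_2=\Phi(-\beta_2)$.

We recall the result of [4]. Let $B$ be a real Brownian motion started at $y$. Let $F(t,y)$ be the minimum of $E\int_0^t(B_s-\zeta_s)^2ds$ over nonnegative nondecreasing adapted $\zeta$. Then $F$ is $C^{1,2}$ for $t>0$, and
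$$F_t=\tfrac12F_{yy}+y^2\ \text{ for }y\le\beta\sqrt t,\qquad F_y=0\ \text{ for }y\ge\beta\sqrt t .$$
Here $\beta\approx0.6388$ is the positive root of $\beta^3\Phi(\beta)=(1-\beta^2)\Phi'(\beta)$. On the boundary $F_y=F_{yy}=0$, so $F_t=\beta^2t$ there. Hence $\min_yF(t,y)=\beta^2t^2/2$.

**Proposition 2.1.** *We have $\tfrac12\beta^2\ell^2-\tfrac12\ell\le\kappa_\ell\le\tfrac12\beta^2\ell^2$.*

**Proof.** Recursion (1.1) is the Bellman equation for minimizing $E\sum_{i=0}^{\ell-1}(B_i-\zeta_i)^2$ with a free initial position, and $\kappa_\ell$ is the minimum. Using the optimal discrete control in continuous time costs $\kappa_\ell+\ell/2$. This gives the lower bound. Conversely, a continuous-time control observed at times $u,u+1,\dots,u+\ell-1$ has discrete cost at least $\kappa_\ell$. Integrating over $u\in[0,1]$ gives the upper bound. □

### 2.2 The model problem

Set $O_s=\int_0^s1_{\{B_u<0\}}du$. In the model problem the refraction time is $1$, and a right used at time $\tau$ costs $(B_\tau^+)^2+O_\tau$.

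Let $j\le\ell$, $B_0\ge\sqrt\ell$ and $N\ge1$. Consider stopping times $\tau_j,\dots,\tau_1$ with $\tau_{k-1}\ge\tau_k+1$, and a stopping time $\nu\le N\ell$. The filtration is any one in which $B$ is a Brownian motion. The cost before $\nu$ is
$$C_\nu=\sum_{k=1}^j\Big[(B^+_{\tau_k})^21_{\{\tau_k<\nu\}}+O_{\tau_k\wedge\nu}\Big].$$
We say that the holder *waits with $k$ rights* during $[\tau_{k+1}+1,\tau_k)$, or during $[0,\tau_j)$ if $k=j$.

**Proposition 2.2.** *(i) For every $m>0$,*
$$(1+1/m)\,EC_\nu\ge\kappa_j-\ell^2P(O_\nu<m\ell).$$

*(ii) Let $j=\ell$ and $0<\eta\le1$. Suppose that, before $\nu$:*

- *$(B^+)^2\le\beta_k^2+\eta\ell$ at time $\tau_k$;*
- *$(B^+)^2\ge\beta_k^2-\eta\ell$ while the holder waits with $k$ rights;*
- *the total waiting time with $B<0$ is at most $\eta\ell$.*

*Then $EC_\nu\le\kappa_\ell+6\sqrt{\eta N}\,\ell^2$.*

**Proof.** Put $R_k(y)=f_k(y)-k(y^-)^2$. By Lemma 2.1(c), $0\le R_k\le k(k-1)/2$. Since $(B^-)^2-O$ is a martingale,
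$$R_{k,u}(y):=P_uf_k(y)-k(y^-)^2=E_y[kO_u+R_k(B_u)]\in[0,k\ell],\qquad 0\le u\le1 .$$
Let $k(s)$ be the number of rights not used strictly before $s$, and let $u(s)$ be the remaining refraction time. Add $R_{k(s),u(s)}(B_s)$ to the cost accumulated before $s$.

The resulting process starts at $\kappa_j$. It is a martingale during refraction periods, has drift $f_k''(B)/2$ while the holder waits, and jumps by $(g_k-f_k)(B)$ at an exercise. Therefore
$$E\big[C_\nu+R_{k(\nu),u(\nu)}(B_\nu)\big]=\kappa_j+E\sum_{\tau_k<\nu}(g_k-f_k)(B_{\tau_k})+\frac12E\int_0^\nu f''_{k(s)}(B_s)1_{\{\text{waiting}\}}ds. \tag{2.2}$$

The last two terms are nonnegative, so $EC_\nu\ge\kappa_j-\ell\,Ek(\nu)$. Since $C_\nu\ge k(\nu)O_\nu$, we have
$$\ell\,k(\nu)\le C_\nu/m+\ell^21_{\{O_\nu<m\ell\}}.$$
This proves (i).

For (ii), the sum in (2.2) is at most $\eta\ell^2$ by Lemma 2.1(d). Also $f_k''/2\le\ell\,1_{\{y<\beta_k\}}$, so waiting with $B<0$ contributes at most $\eta\ell^2$. At every other time contributing to the integral, $\tilde B_s=B_s-\beta_{k(s)}$ lies in $I=[-\sqrt{\eta\ell},0]$.

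Choose $\psi$ with $\psi''=1_I$ and $0\le\psi'\le\sqrt{\eta\ell}$. The jumps of $\tilde B$ are nonnegative and their sum is at most $\sqrt\ell$. Itô's formula gives
$$\frac12E\int_0^\nu1_I(\tilde B_s)\,ds\le E\big[\psi(\tilde B_\nu)-\psi(\tilde B_0)\big]\le\sqrt{\eta\ell}\,\big(\sqrt{N\ell}+\sqrt\ell\big).$$
Substitution in (2.2) proves (ii). □

## 3 Multi-dimensional diffusion process

**Notations.** We regard $v$ as defined for all $t\le T$, and write

- $G=v-\phi$, $\quad\theta=-\partial_tv$, $\quad\mathcal A=\partial_t+L-r$;
- $S=\{(t,x)\in(-\infty,T)\times\mathcal X:\ G(t,x)=0\}$;
- $\Gamma$ for the set of points of $S$ in the closure of $\{G>0\}$.

### 3.1 The American problem

We use the following standard facts [16, 17]. The function $v$ is continuous and nonincreasing in $t$. On $\{G>0\}$ it is smooth and $\mathcal Av=0$. Since $(L-r)\phi$ is locally bounded below as a distribution, $\mathcal Av$ is locally bounded. Hence $v\in W^{1,2}_{p,\rm loc}$ for all $p<\infty$, and $\nabla v$ is continuous for $t<T$.

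A semiconvex function touched from above by a $C^1$ function is differentiable at the contact point. So $x\in U$ whenever $(t,x)\in S$, and the obstacle is smooth near $S$. For a parabolic obstacle problem with smooth elliptic coefficients and a smooth obstacle, the time derivative and the second space derivatives of the solution are locally bounded [15]. Thus, near every point of $S$,
$$\mathcal AG=H1_{\{G>0\}}\ \text{ a.e.},\qquad |\partial_tG|+|D^2G|\le C. \tag{3.1}$$
By the Itô–Krylov formula,
$$e^{-rt}v(t,X_t)+\int_0^te^{-rs}H(X_s)1_S(s,X_s)\,ds\quad\text{is a martingale on }[0,T]. \tag{3.2}$$
Finally, $X_t$ has a density which is smooth and positive on $(0,\infty)\times\mathcal X$.

Parts (c) and (d) of the next lemma adapt arguments of Caffarelli [7, 8].

**Lemma 3.1.** *(a) $\theta>0$ on $\{G>0\}$.*

*(b) $H>0$ on $S$.*

*(c) Let $x_0\in U$ with $H(x_0)>0$. There are $\rho_0,c_0>0$ such that, for $|x-x_0|\le\rho_0$, $\rho\le\rho_0$ and $t<T$,*
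$$G(t,x)>0\quad\Longrightarrow\quad\max_{|y-x|\le\rho}G(t,y)\ge c_0\rho^2 .$$

*(d) Every point of $S$ has a neighborhood in which, for some $K_0$,*
$$(t,x)\in S,\quad t'-t\ge K_0|x'-x|\quad\Longrightarrow\quad(t',x')\in S .$$

**Proof.** (a) On $\{G>0\}$ we have $\theta\ge0$ and $\mathcal A\theta=0$. If $\theta(t,x)=0$, the strong maximum principle shows that $G(\cdot,x)$ stays constant after $t$ as long as it is positive. This contradicts $G(T,x)=0$.

(b) By Itô's formula, $G>0$ for $t<T$ at points where $H<0$. Also $v>0$ for $t<T$, so $\phi>0$ on $S$. Suppose that $(t_0,x_0)\in S$ and $H(x_0)=0$. By (A3), $x_0$ lies on the boundary of a ball contained in $\{H<0\}$. Over this ball $G>0$ and $\mathcal AG<0$. Hopf's lemma gives $\nabla G(t_0,x_0)\ne0$, which is impossible at a minimum.

(c) Start $X$ at $x$ and let $\sigma_\rho=\rho^2\wedge\inf\{s:|X_s-x|\ge\rho\}$. For every stopping time $\sigma\le\sigma_\rho$,
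$$\rho^2P(\sigma=\sigma_\rho)\le E\big[\sigma+|X_\sigma-x|^2\big]\le C\,E\sigma . \tag{3.3}$$
Take $\sigma=\sigma_\rho\wedge\inf\{s:G(t+s,X_s)=0\}$. For $\rho_0$ small there is $m>0$ such that
$$G(t,x)=E\,e^{-r\sigma}G(t+\sigma,X_\sigma)-E\int_0^\sigma e^{-rs}H(X_s)ds\le\Big(C\rho^{-2}\max_{|y-x|\le\rho}G(t,y)-m\Big)E\sigma .$$
The assertion follows.

(d) Fix a compact cylinder $Q$ around the point, on which (3.1) holds and $H\ge m>0$. Differentiating the equation shows that $\mathcal A\partial_eG$ is bounded on $Q\cap\{G>0\}$, uniformly in the unit vector $e$. For a small $\alpha>0$ and any $\lambda>0$, the function
$$\Psi=\lambda\theta+\alpha\,\partial_eG-G$$
therefore satisfies $\mathcal A\Psi\le-m/2$ there.

Given $\eta>0$, the set $Q\cap\{\alpha|\nabla G|+G\ge\eta\}$ is a compact subset of $\{G>0\}$. By (a), we can choose $\lambda$ so that $\Psi\ge-\eta$ on $Q\cap\{G>0\}$. Moreover $\liminf\Psi\ge0$ at $\Gamma$.

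Fix a smaller cylinder and a small $\rho$. At a point of the smaller cylinder with $G>0$, take $\sigma$ as in (c). Itô's formula before $\sigma$, Fatou's lemma and (3.3) give
$$\Psi(t,x)\ge\big(\tfrac m2e^{-r\rho^2}-C\rho^{-2}\eta\big)E\sigma .$$
This is nonnegative for $\eta$ small. Hence $\alpha|\nabla G|\le-\lambda\,\partial_tG$ a.e. in the smaller cylinder, and (d) holds with $K_0=\lambda/\alpha$. □

Since $G(T,\cdot)=0$, part (c) shows that $G$ vanishes near $(T,x_0)$ whenever $H(x_0)>0$. The set $U$ has full measure in $\mathcal X$. Consequently
$$X_T\in U\ \text{ and }\ \bar H(X_T)=0\qquad\text{a.s. on }\{\tau^*=T\}. \tag{3.4}$$

### 3.2 Regular and singular points

For $z=(t_0,x_0)\in\Gamma$, define
$$G_{z,\varepsilon}(t,y)=\frac{G\big(t_0+\varepsilon^2t,\ x_0+\varepsilon\,a(x_0)^{1/2}y\big)}{\varepsilon^2H(x_0)} .$$
Let $z_n\to z$ in $\Gamma$ and $\varepsilon_n\to0$. By (3.1), a subsequence of $G_{z_n,\varepsilon_n}$ converges locally uniformly on $\mathbb R\times\mathbb R^d$, together with the space gradients. Any limit $w$ has bounded $\partial_tw$ and $D^2w$, and
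$$w\ge0,\qquad w(0,0)=0,\qquad\partial_tw\le0,\qquad(\partial_t+\tfrac12\Delta)w=1_{\{w>0\}} . \tag{3.5}$$
The equation passes to the limit on $\{w>0\}$, and both of its sides vanish a.e. on $\{w=0\}$.

We use Caffarelli's classification [8, 21]. A nonnegative $C^{1,1}$ solution of $\frac12\Delta p=1_{\{p>0\}}$ which is homogeneous of degree two is one of the following: zero, $((e\cdot y)^+)^2$ with $|e|=1$, or a quadratic form with $\Delta p=2$.

The next proof uses the monotonicity formulas of Weiss [23] and Monneau [20]; see [6, 19] for the heat operator. We give the details for variable coefficients.

**Proposition 3.1.** *Every $z=(t_0,x_0)\in\Gamma$ is of one of two types.*

- *Regular: whenever $z_n\to z$ in $\Gamma$ and $\varepsilon_n\to0$, every limit of $G_{z_n,\varepsilon_n}$ has the form $((e\cdot y)^+)^2$ with $|e|=1$.*
- *Singular: $G(t_0,x_0+y)=p_z(y)+o(|y|^2)$ for a nonzero nonnegative quadratic form $p_z$.*

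**Proof.** *First step: monotonicity.* Let $\chi\ge0$ be a smooth cutoff with small support, equal to one near $0$. For $s$ sufficiently negative put
$$g(s,y)=\chi(e^{s/2}y)\,G_{z,e^{s/2}}(1,y).$$
Let $\gamma$ be the standard Gaussian measure and $\mathcal N=\frac12(\Delta-y\cdot\nabla)$. By (3.1), the functions $g,\nabla g,D^2g,\partial_sg$ are bounded by $C(1+|y|^2)$, and
$$\partial_sg=-\mathcal Ng-g+1_{\{g>0\}}+f,\qquad|f|\le Ce^{s/2}(1+|y|).$$
These bounds are locally uniform in $z$. Define
$$\mathcal E(g)=\int\big(\tfrac14|\nabla g|^2-\tfrac12g^2+g\big)d\gamma .$$
Since $\partial_sg=0$ a.e. on $\{g=0\}$,
$$\frac d{ds}\mathcal E(g)=\int\partial_sg\,(\partial_sg-f)\,d\gamma\ge\frac12\int(\partial_sg)^2d\gamma-Ce^s. \tag{3.6}$$
Thus $E_z(s)=\mathcal E(g(s))+Ce^s$ is bounded and nondecreasing. For fixed $s$ it is continuous in $z$.

*Second step: homogeneous limits.* Put $s_n=2\log\varepsilon_n$, and suppose that
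$$E_{z_n}(s_n+R)-E_{z_n}(s_n-R)\to0\quad\text{for every }R>0. \tag{3.7}$$
This holds, in particular, when $z_n=z$. By (3.6), any limit satisfies $w(t,y)=t\,w(1,y/\sqrt t)$ for $t>0$. Hence $-\partial_tw=\Theta(y/\sqrt t)$ with $\Theta$ bounded.

The function $1_{\{w>0\}}$ decreases in $t$. Differentiating (3.5) therefore gives $\mathcal N\Theta\ge0$ in distributions. Testing against $\gamma$ times cutoffs increasing to one shows that this nonnegative measure is zero. A bounded solution of $\mathcal N\Theta=0$ is constant. The constant is zero because $w(t,0)=0$ for $t\ge0$.

Hence $w(t,y)=p(y)$ for $t\ge0$, with $p$ homogeneous of degree two. For $t<0$ we have $0\le w-p\le C|t|$ and $(\partial_t+\frac12\Delta)(w-p)\ge0$. The maximum principle gives $w=p$ for all $t$.

Integration by parts gives $\mathcal E(p)=\frac12\int p\,d\gamma$. This equals $0$, $\frac14$ or $\frac12$ in the three cases of the classification. Lemma 3.1(c) excludes $p=0$. Therefore $E_z(-\infty)\in\{\frac14,\frac12\}$ for every $z\in\Gamma$.

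*Third step: $E_z(-\infty)=\frac14$.* For fixed $s$ and $R$, and large $n$,
$$\tfrac14\le E_{z_n}(s_n\pm R)\le E_{z_n}(s)\longrightarrow E_z(s).$$
Letting $s\to-\infty$ proves (3.7) and shows that every limit has energy $\frac14$. So $z$ is regular.

*Fourth step: $E_z(-\infty)=\frac12$.* Let $p$ be one limit with fixed center $z$. It is a quadratic form and $\mathcal Np+p=1$. For $k=g-p$ we obtain
$$\frac12\frac d{ds}\int k^2d\gamma=2\big(\mathcal E(g)-\mathcal E(p)\big)+\int p\,1_{\{g=0\}}d\gamma+\int kf\,d\gamma\ge-Ce^{s/2}.$$
So $\int k^2d\gamma$ has a limit as $s\to-\infty$. This limit is zero, by the choice of $p$. All limits of $G_{z,\varepsilon}$ thus equal $p$, and evaluation at $t=0$ shows that $z$ is singular. □

We shall need to rescale around points outside $S$.

**Corollary 3.1.** *Let $(t_n,x_n)$ tend to a regular point $(t_0,x_0)$. Suppose that $\varepsilon_n\to0$ and $G(t_n,x_n)/\varepsilon_n^2\to H(x_0)\xi^2$ with $\xi>0$. Then, along a subsequence,*
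$$\varepsilon_n^{-2}G(t_n+\varepsilon_n^2t,\,x_n+\varepsilon_ny)\longrightarrow H(x_0)\big((\xi+\mathbf n\cdot y)^+\big)^2,\qquad|c(x_0)^\top\mathbf n|=1,$$
*locally uniformly with the space gradients. On each compact subset of $\{\xi+\mathbf n\cdot y<0\}$, the left-hand side vanishes for large $n$.*

**Proof.** By Lemma 3.1(c), rescaled functions eventually vanish on compact subsets of the interior of the zero set of their limit. This gives the last assertion once the convergence is known.

Let $d_n$ be the parabolic distance from $(t_n,x_n)$ to $S$, attained at $z_n\in\Gamma$. Along a subsequence $G_{z_n,d_n}\to((e\cdot y)^+)^2$, and the rescaled points $(t_n,x_n)$ converge. A fixed neighborhood of their limit contains no zero of $G_{z_n,d_n}$. By the first paragraph, this limit lies in $\{e\cdot y>0\}$.

Hence $d_n^2\le C\,G(t_n,x_n)$ along the subsequence, so $d_n=O(\varepsilon_n)$. It remains to apply Proposition 3.1 to $G_{z_n,\varepsilon_n}$ and to translate. □

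### 3.3 The diffusion avoids singular points

For the Stefan problem with constant coefficients, Figalli, Ros-Oton and Serra [14] obtain much finer information on the singular set. The covering below suffices here. It is an instance of the Hausdorff measure criterion for polarity [22].

**Theorem 3.1.** *Under (A1)–(A3), almost surely $(t,X_t)$ is not a singular point for any $t\in(0,T)$.*

**Proof.** It is enough to consider the singular points in a small compact cylinder in $\{t>0\}$, inside a neighborhood where Lemma 3.1(d) holds.

In this region, a cylinder of spatial diameter $\rho$ and duration $\rho^2$ is hit with probability at most $C\rho^d$. Indeed, after a hit, $X$ is within $C\rho$ of the cylinder at its final time with probability at least $\frac12$, and the density of $X$ is locally bounded.

Let $e$ range over a countable dense set of unit vectors, and let $j$ be a large integer. Denote by $\Sigma_{e,j}$ the set of singular points $(t,x)$ in the region such that
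$$G(t,x+y)>0\quad\text{whenever }|y|\le1/j\text{ and }|e\cdot y|>|y|/2 .$$
At a singular point $z$ we have $p_z(y)\ge\lambda_z(e_z\cdot y)^2$ for some $\lambda_z>0$ and some unit vector $e_z$. Taking $|e-e_z|\le\frac14$ shows that the sets $\Sigma_{e,j}$ cover all singular points in the region. Fix one of them and call it $\Sigma$.

Let $(t,x),(t',x')\in\Sigma$ with $t\le t'$ and $|x-x'|\le1/j$. By monotonicity $G(t',x)=0$, so $|e\cdot(x-x')|\le|x-x'|/2$. The spatial projection of $\Sigma$ therefore lies in finitely many Lipschitz graphs. It can be covered by $C\rho^{1-d}$ sets of diameter $\rho$.

Fix $\eta>0$. Let $\Sigma_m$ consist of those $(t',x')\in\Sigma$ with the following property: for all $\rho\le1/m$, every $x$ with $|x-x'|\le\rho$ is within $\eta\rho$ of a point $y$ such that $G(t',y)>0$. The quadratic expansion, with $y=x\pm\eta\rho\,e_z$, shows that $\Sigma_m$ increases to $\Sigma$.

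Take two points of $\Sigma_m$ with $t\le t'$ and $|x-x'|\le\rho$, where $\rho$ is small. Lemma 3.1(d), applied to $(t,x)$ and $(t',y)$, gives $t'-t\le K_0\eta\rho$. Hence $\Sigma_m$ is covered by
$$C\rho^{1-d}\,(1+K_0\eta/\rho)$$
cylinders of diameter $\rho$ and duration $\rho^2$. Letting $\rho\to0$, the outer probability of hitting $\Sigma_m$ is at most $C\eta$, with $C$ independent of $m$ and $\eta$. Now let $m\to\infty$ and then $\eta\to0$. □

## 4 Convergence to the model problem

Fix $x$ as in Theorem 1.1 and a sequence $(\ell_n,\delta_n)$ with $\ell_n\delta_n\to0$. We omit the index $n$ and assume $\ell\delta<T$. Put
$$T_k=T-(k-1)\delta,\qquad G_k(t,y)=G\big(t+(k-1)\delta,y\big),$$
$$A^k_t=\int_0^te^{-rs}H(X_s)1_{\{G_k(s,X_s)=0\}}\,ds .$$
Then $G_1\ge\dots\ge G_\ell$ on their common domains, and $G_k(T_k,\cdot)=0$.

### 4.1 The loss of a strategy

We compare the swing option with $\ell$ American options of maturities $T_1,\dots,T_\ell$. Their total price is
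$$\bar v=\sum_{k=1}^\ell v\big((k-1)\delta,x\big).$$

**Lemma 4.1.** *For every admissible strategy $(\tau_k)$ there are stopping times $\hat\tau_k\le T_k$, with $\hat\tau_k\wedge T_\ell=\tau_k\wedge T_\ell$, such that the expected payoff of the strategy is at most $\bar v-ED$, where*
$$D=\sum_{k=1}^\ell\Big[e^{-r\hat\tau_k}G_k(\hat\tau_k,X_{\hat\tau_k})+A^k_{\hat\tau_k}\Big]\ge0 .$$
*If $\tau_k\le T_k$ for all $k$, then $\hat\tau_k=\tau_k$ and equality holds.*

**Proof.** Set $\hat\tau_\ell=T_\ell\wedge\tau_\ell$ and $\hat\tau_k=T_k\wedge\min\{\tau_i:\tau_i>\hat\tau_{k+1}\}$. These times increase strictly as $k$ decreases, agree with the $\tau_k$ before $T_\ell$, and skip no exercise.

Suppose that some exercise occurs in $(\hat\tau_1,T]$. Since there are only $\ell$ rights, $\hat\tau_k=T_k$ for some $k$. For the smallest such $k$, the interval $(T_k,T]$ contains $k$ exercises. This is impossible, because its length is $(k-1)\delta$.

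Every exercise up to time $T$ is therefore one of the $\hat\tau_k$. As $\phi\ge0$, the payoff is at most $\sum_ke^{-r\hat\tau_k}\phi(X_{\hat\tau_k})$. Apply (3.2) with maturity $T_k$ to the $k$-th term. □

Rule (1.3) satisfies $\tau_k\le T_k$, by induction. Under this rule $G_k\le k\delta\bar H$ at time $\tau_k$. Before $\tau_k$, the process $A^k$ can increase only during the $\ell-k$ preceding refraction periods. The loss of the rule thus satisfies
$$D\le\ell^2\delta\sup_{\tau_\ell\le t\le T}\bar H(X_t). \tag{4.1}$$

### 4.2 Approximation near the exercise boundary

Fix $\Lambda>0$ and define
$$\sigma=\inf\big\{t\ge0:\ G_\ell(t,X_t)\le\ell\delta\,(\Lambda+\bar H(X_t))\big\}.$$
Then $\sigma\le\tau^*\wedge T_\ell$, and $\sigma\to\tau^*$ almost surely by continuity. Also $A^k_\sigma=0$ for all $k$. Since $\beta_\ell^2\le\ell$, rule (1.3) does not exercise before $\sigma$.

Fix $N\ge1$ and $0<\eta\le\frac12$. Let $\Omega_n\in\mathcal F_\sigma$ be the event on which
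$$X_\sigma\in U,\qquad H_0:=H(X_\sigma)>0,\qquad\sigma+N\ell\delta<T_\ell,\qquad\nabla G_\ell(\sigma,X_\sigma)\ne0 .$$
On $\Omega_n$, let $e$ be the unit vector in the direction of $c(X_\sigma)^\top\nabla G_\ell(\sigma,X_\sigma)$, and set
$$B_s=\big(\ell(\Lambda+H_0)/H_0\big)^{1/2}+\delta^{-1/2}\,e\cdot(W_{\sigma+\delta s}-W_\sigma),$$
$$\tilde G^k_s=\frac{G_k(\sigma+\delta s,X_{\sigma+\delta s})}{\delta H_0}.$$
Conditionally on $\mathcal F_\sigma$, the process $B$ is a Brownian motion for $(\mathcal F_{\sigma+\delta s})$, and $B_0\ge\sqrt\ell$.

Let $\nu$ be the first time $s$, capped at $N\ell$, at which one of the following inequalities fails for some $k$:
$$\big|\tilde G^k_s-(B_s^+)^2\big|<\eta\ell,\qquad\int_0^s\big|1_{\{\tilde G^k_u=0\}}-1_{\{B_u<0\}}\big|du<\eta\ell,\qquad\Big|\frac{\bar H(X_{\sigma+\delta s})}{H_0}-1\Big|<\eta. \tag{4.2}$$
Neither $B$ nor $\nu$ depends on the strategy.

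**Lemma 4.2.** *Almost surely on $\{\tau^*<T\}$, the event $\Omega_n$ holds for large $n$, and $P(\nu<N\ell\mid\mathcal F_\sigma)\to0$. Consequently, for every $m>0$,*
$$\limsup_nP(O_\nu<m\ell\mid\mathcal F_\sigma)\le\pi_{m,N}, \tag{4.3}$$
*where the random number $\pi_{m,N}$ does not depend on $\eta$ and tends to zero as $N\to\infty$.*

**Proof.** By Theorem 3.1, $(\tau^*,X_{\tau^*})$ is almost surely a regular point on $\{\tau^*<T\}$. Fix such an outcome and write $x_0=X_{\tau^*}$. Near $x_0$ the function $\bar H=H$ is continuous and positive, so equality holds in the definition of $\sigma$ for large $n$.

Corollary 3.1 applies to any subsequence of the points $(\sigma+(\ell-1)\delta,X_\sigma)$, with
$$\varepsilon^2=\ell\delta,\qquad\xi^2=1+\Lambda/H(x_0).$$
Along a further subsequence, $\Omega_n$ holds and $e\to c(x_0)^\top\mathbf n$. The limit profile does not depend on time, and the $G_k$ differ by time shifts of at most $\varepsilon^2$. The convergence of the rescaled $G_k$ is therefore uniform in $k$.

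By the strong Markov property, the conditional probability can be computed for the diffusion started from the point $(\sigma,X_\sigma)$. For this diffusion,
$$\sup_{s\le N}\varepsilon^{-1}\big|X_{\sigma+\varepsilon^2s}-X_\sigma-c(x_0)(W_{\sigma+\varepsilon^2s}-W_\sigma)\big|\to0\quad\text{in probability}.$$
So the first and third inequalities in (4.2) hold on $[0,N\ell]$ with probability tending to one.

For the second inequality, the last assertion of Corollary 3.1 gives convergence of the indicators away from the hyperplane $\{\xi+\mathbf n\cdot y=0\}$. The expected time spent by Brownian motion near this hyperplane, up to time $N$, tends to zero with the width of the neighborhood. This proves the first claim.

By scaling, we may take for $\pi_{m,N}$ the probability that a Brownian motion started at $\xi+1$ spends at most $m$ units of time below zero before time $N$. It tends to zero by recurrence. □

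### 4.3 Proof of Theorem 1.1

We take $n$ so large that $e^{-rN\ell\delta}\ge1-\eta$. All auxiliary parameters tend to their limits along countable sets.

*First step: lower bound for the loss.* Take any admissible strategy for each $n$. Let $J$ be the number of rights used strictly before $\sigma$. It is $\mathcal F_\sigma$-measurable, and each of these rights contributes at least $e^{-r\sigma}\Lambda\ell\delta$ to $D$.

On $\Omega_n$, the times $(\tau_k-\sigma)/\delta$, $k\le\ell-J$, form a strategy for the model problem. By (4.2),
$$D\ge e^{-r\sigma}\delta\Big[J\Lambda\ell+(1-\eta)^2H_0\,(C_\nu-2\eta\ell^2)\Big].$$
Proposition 2.2(i), applied conditionally, gives
$$(1+1/m)\,E[C_\nu\mid\mathcal F_\sigma]\ge\kappa_{\ell-J}-\ell^2P(O_\nu<m\ell\mid\mathcal F_\sigma).$$
By (2.1), $\kappa_\ell\le\ell^2/2$ and
$$J\Lambda\ell+H_0\,\kappa_{\ell-J}\ge(\Lambda\wedge H_0)\,\kappa_\ell .$$
We use (4.3), and let successively $n\to\infty$, $\eta\to0$, $N\to\infty$ and $m\to\infty$. Almost surely,
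$$\liminf_n\frac1{\ell^2\delta}\Big(E[D\mid\mathcal F_\sigma]-\kappa_\ell\delta\,e^{-r\tau^*}\big(\Lambda\wedge H(X_{\tau^*})\big)1_{\{\tau^*<T\}}\Big)\ge0 .$$
On $\{\tau^*=T\}$ this only uses $D\ge0$. The expression is bounded below by $-\Lambda$. Fatou's lemma, followed by $\Lambda\to\infty$, yields
$$ED\ge\kappa_\ell\,\delta\,\mathcal C(x)-o(\ell^2\delta). \tag{4.4}$$

*Second step: loss of rule (1.3).* Take $\Lambda=1$. On $\Omega_n$, the rescaled rule satisfies the hypotheses of Proposition 2.2(ii) with $2\eta$ in place of $\eta$. The first two follow from (1.3), (4.2) and $\beta_k^2\le\ell$. The third holds because $G_1>0$ whenever the holder waits. Thus
$$E[C_\nu\mid\mathcal F_\sigma]\le\kappa_\ell+6\sqrt{2\eta N}\,\ell^2 .$$

If all rights are used before $\sigma+\delta\nu$, then (4.2) gives
$$D\le e^{-r\sigma}\delta H_0(1+\eta)(C_\nu+2\eta\ell^2).$$
Otherwise every time before $\nu$ is a waiting time or a refraction time, so $O_\nu\le\eta\ell+\ell-1<2\ell$. By (4.1) and the Cauchy–Schwarz inequality, this second case contributes at most
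$$C\ell^2\delta\,(1+|X_\sigma|^2)\,P(O_\nu<2\ell\mid\mathcal F_\sigma)^{1/2}$$
to $E[D\mid\mathcal F_\sigma]$.

Let $n\to\infty$, then $\eta\to0$, then $N\to\infty$. Almost surely on $\{\tau^*<T\}$,
$$\limsup_n\frac1{\ell^2\delta}\Big(E[D\mid\mathcal F_\sigma]-\kappa_\ell\delta\,e^{-r\tau^*}H(X_{\tau^*})\Big)\le0 .$$

On $\{\tau^*=T\}$ we have $(\sigma,X_\sigma)\to(T,X_T)$. By (3.4), $\bar H$ is continuous and zero at $X_T$. Hence (4.1) and the strong Markov property give $E[D\mid\mathcal F_\sigma]=o(\ell^2\delta)$ there.

In all cases (4.1) gives the integrable bound
$$\frac{E[D\mid\mathcal F_\sigma]}{\ell^2\delta}\le C\Big(1+\sup_{t\le T}|X_t|^2\Big).$$
By the reverse Fatou lemma, the rule satisfies
$$ED\le\kappa_\ell\,\delta\,\mathcal C(x)+o(\ell^2\delta). \tag{4.5}$$

*Conclusion.* Apply (4.4) to strategies that are optimal up to $o(\ell^2\delta)$. Together with (4.5) and Lemma 4.1, this shows that both $v^{(\ell)}_\delta(x)$ and the expected payoff of rule (1.3) equal
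$$\bar v-\kappa_\ell\,\delta\,\mathcal C(x)+o(\ell^2\delta).$$
Since $v$ is smooth near $(0,x)$,
$$\bar v=\ell\,v(0,x)+\tfrac12\ell(\ell-1)\,\delta\,\partial_tv(0,x)+O(\ell^3\delta^2).$$
The last term is $o(\ell^2\delta)$, and the theorem is proved. □

## 5 Applications

### 5.1 The Black–Scholes case

Consider the $d$-dimensional Black–Scholes model with an invertible volatility matrix, so that $\mathcal X=(0,\infty)^d$. Assumption (A2) holds for every nonnegative maximum of finitely many affine functions that is not identically zero on $\mathcal X$. On each piece $H$ is affine, so (A3) holds unless $H$ vanishes identically on a piece where $\phi>0$. This class includes basket, spread and maximum options.

For a put, the correction can be read from the American price, delta and theta.

**Corollary 5.1.** *In this model, suppose that $r>0$, that there are no dividends, and that $\phi(x)=(K-\sum_i\alpha_ix_i)^+$ with $K,\alpha_i>0$. If $v(0,x)>\phi(x)$, then, as $\ell\delta\to0$,*
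$$v^{(\ell)}_\delta(x)=\Big[\ell v+\frac{\ell(\ell-1)}2\,\delta\,\partial_tv-\kappa_\ell\,r\delta\,(v-x\cdot\nabla v)\Big](0,x)+o(\ell^2\delta).$$

**Proof.** Here $H=rK$ on $\{\phi>0\}$. By (3.4) and the positivity of $\phi$ on $S$, the events $\{\phi(X_{\tau^*})>0\}$ and $\{\tau^*<T\}$ coincide almost surely.

The function $\lambda\mapsto E\,e^{-r\tau^*}\phi(\lambda X_{\tau^*})$ touches $\lambda\mapsto v(0,\lambda x)$ from below at $\lambda=1$. It is differentiable there because $X_{\tau^*}\in U$ almost surely. Equating derivatives gives
$$v-x\cdot\nabla v=K\,E\big[e^{-r\tau^*}1_{\{\tau^*<T\}}\big]=\mathcal C(x)/r .\qquad\square$$

For $d=1$ this is the contract computed in [2] and [10]. Their example with five rights has $\ell\delta=T/2$, and the corollary gives no error bound for such fixed parameters.

### 5.2 Comparison with exercise at a bounded rate

In the other standard model of a swing contract [3, 5], the holder chooses a progressively measurable rate $u_t\in[0,1]$ with $\int_0^Tu_t\,dt\le y$. With $Z_t=e^{-rt}\phi(X_t)$, the price is
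$$V(y)=\sup_uE\int_0^Tu_tZ_t\,dt .$$
Because Theorem 1.1 is uniform in $\ell$, it also gives the expansion of this price for small volumes.

**Corollary 5.2.** *Assume (A1)–(A3) and $v(0,x)>\phi(x)$. Let $\beta\approx0.6388$ be the constant of Section 2.1. As $y\downarrow0$,*
$$V(y)=y\,v(0,x)+\frac{y^2}2\Big(\partial_tv(0,x)-\beta^2\,\mathcal C(x)\Big)+o(y^2).$$

**Proof.** Put $\delta=y/\ell$. Given $u$ and $\alpha\in(0,1]$, exercise when $\int_0^tu_s\,ds$ first reaches the levels $(i+\alpha)\delta$, $0\le i<\ell$. These times are at least $\delta$ apart. Averaging over $\alpha$ gives $V(y)\le\delta\,v^{(\ell)}_\delta(x)$.

Conversely, given $(\tau_k)$, take $u=\sum_k1_{[\tau_k,\tau_k+\delta)}$ on $[0,T]$. This gives
$$\delta\,v^{(\ell)}_\delta(x)\le V(y)+y\,E\sup_{|t-s|\le\delta}|Z_t-Z_s|+\delta\,E\sup_{t\le T}Z_t .$$
Hence $\delta\,v^{(\ell)}_\delta(x)\to V(y)$ as $\ell\to\infty$.

Multiply (1.2) by $\delta$. The remainder is then $o(y^2)$ uniformly in $\ell$. Let $\ell\to\infty$ and use Proposition 2.1. □

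## References

[1] K. Ano, Multiple stopping and exercise boundaries for American put options, arXiv:2610.30637 (2026).

[2] I. Ben Latifa, J. F. Bonnans and M. Mnif, Numerical methods for an optimal multiple stopping problem, *Stoch. Dyn.* 16 (2016).

[3] C. Bender and N. Dokuchaev, A first-order BSPDE for swing option pricing, *Math. Finance* 26 (2016).

[4] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, *Stochastics* 4 (1980).

[5] F. E. Benth, J. Lempa and T. K. Nilssen, On the optimal exercise of swing options in electricity markets, *J. Energy Markets* 4 (2011).

[6] A. Blanchet, On the singular set of the parabolic obstacle problem, *J. Differential Equations* 231 (2006).

[7] L. A. Caffarelli, Some aspects of the one-phase Stefan problem, *Indiana Univ. Math. J.* 27 (1978).

[8] L. A. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.* 4 (1998).

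[9] R. Carmona and S. Dayanik, Optimal multiple stopping of linear diffusions, *Math. Oper. Res.* 33 (2008).

[10] R. Carmona and N. Touzi, Optimal multiple stopping and valuation of swing options, *Math. Finance* 18 (2008).

[11] H. Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case), *Ann. Math. Statist.* 36 (1965).

[12] T. De Angelis and Y. Kitapbayev, On the optimal exercise boundaries of swing put options, *Math. Oper. Res.* 43 (2018).

[13] P. Dupuis and H. Wang, On the convergence from discrete to continuous time in an optimal stopping problem, *Ann. Appl. Probab.* 15 (2005).

[14] A. Figalli, X. Ros-Oton and J. Serra, The singular set in the Stefan problem, *J. Amer. Math. Soc.* 37 (2024).

[15] M. Frentz, K. Nyström, A. Pascucci and S. Polidoro, Optimal regularity in the obstacle problem for Kolmogorov operators related to American Asian options, *Math. Ann.* 347 (2010).

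[16] A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, 1982.

[17] P. Jaillet, D. Lamberton and B. Lapeyre, Variational inequalities and the pricing of American options, *Acta Appl. Math.* 21 (1990).

[18] I. Karatzas and S. E. Shreve, Connections between optimal stopping and singular stochastic control I. Monotone follower problems, *SIAM J. Control Optim.* 22 (1984).

[19] E. Lindgren and R. Monneau, Pointwise regularity of the free boundary for the parabolic obstacle problem, *Calc. Var. Partial Differential Equations* 54 (2015).

[20] R. Monneau, On the number of singularities for the obstacle problem in two dimensions, *J. Geom. Anal.* 13 (2003).

[21] A. Petrosyan, H. Shahgholian and N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, American Mathematical Society, 2012.

[22] S. J. Taylor and N. A. Watson, A Hausdorff measure classification of polar sets for the heat equation, *Math. Proc. Cambridge Philos. Soc.* 97 (1985).

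[23] G. S. Weiss, Self-similar blow-up and Hausdorff dimension estimates for a class of parabolic free boundary problems, *SIAM J. Math. Anal.* 30 (1999).
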